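# Tight Regret Bounds for Support Vector Sampling in Bounded Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded online gradient descent (BOGD) keeps at most $B$ support vectors by discarding one at random and reweighting the others so that the update is unbiased. Its regret against classifiers of norm $U$ is $O(U\sqrt T+UT/\sqrt B)$, and its authors left open what other sampling distributions can achieve. We answer this question kernel by kernel. For a nonnegative normalized kernel satisfying a mild condition, the best sampling rule has regret of order $\min\{T,\,U\sqrt T+\delta UT/\sqrt B\}$, where $\delta$ is the largest separation of $\Theta(B)$ points in feature space. The lower bound holds for every rule, stepsize and regularization parameter. The matching rule needs $O(B)$ kernel evaluations per trial on average. We also show that (i) rules that look only at the weights, such as that of BOGD++, cannot improve on $T/\sqrt B$, and (ii) for unbiased schemes that randomize $r$ weights at a time, $\delta$ is replaced by a restricted singular value of order $r$. As a consequence, sampling can match every budget learner for the Laplace kernel, while for some kernels of constant rank it needs a budget polynomial in $T$, even on i.i.d. data.

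## 1. Introduction

A kernel-based online learner may add a support vector at every trial, so its memory and prediction time grow with the stream. Online budget learning limits the number of support vectors to $B$. In this work we determine how much regret this limit costs when it is enforced by unbiased sampling.

Forgetron (Dekel et al., 2005) and the Randomized Budget Perceptron (Cavallanti et al., 2007) maintain the budget by removal, and come with mistake bounds. Zhao, Wang, Wu, Jin and Hoi (2012) obtained a regret bound with their BOGD framework, which removes a support vector drawn from a distribution $\mathbf p$ and corrects the bias by reweighting. Uniform sampling gives regret $O(\sqrt T+T/\sqrt B)$. Their second algorithm, BOGD++, lets $\mathbf p$ depend on the weights. They did not quantify its advantage, and proposed other sampling strategies as future work.

Li and Liao (2022) showed that $T/\sqrt B$ is the worst-case rate for budget learners. A worst-case bound for all learners does not, however, distinguish between strategies on a given kernel. Projection (Orabona et al., 2008) can do much better. Under exponential eigenvalue decay, POMDR (Li & Liao, 2023) has regret $O(\sqrt T)$ with a logarithmic budget, at a cost quadratic in the budget. Without that decay, its guarantee at linear cost is again $T/\sqrt B$ in the worst case. Nyström methods (Calandriello et al., 2017; Jézéquel et al., 2019) exploit slower decay for curved losses, also at quadratic cost. Deterministic merging (Wang et al., 2012; Le et al., 2017) is cheap, but it is biased, and its error bounds are of first order in the distance between the merged points. To our knowledge, no lower bound separates sampling from these strategies.

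We give matching bounds for the best sampling rule, and for a hierarchy of more general unbiased schemes. The obstruction is that two outcomes of a BOGD step differ in only two weights. The noise of the step can therefore be reduced by a close pair of support vectors, but not by any other linear dependence among them. We show that the budget forces this noise, and that later gradient steps cannot remove it without paying for it in loss.

The sampling steps in our upper bound are borrowed from survey sampling. They are the pivotal and cube steps of Deville and Tillé (1998; 2004), applied to neighbors as in Grafström et al. (2012) and Grafström and Tillé (2013). Related streaming schemes appear in Cohen et al. (2011) and Ting (2018), and the offline approximation rate $\delta/\sqrt B$ is due to Makovoz (1996). Our contributions are the regret analysis and, mainly, the lower bounds.

Section 2 presents the algorithm and the bounds for a general kernel. Section 3 evaluates them for standard kernels and gives the i.i.d. lower bound. Section 4 concludes.

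## 2. Algorithms and Analysis

Let $\kappa$ be a kernel on $\mathcal X$ with $\kappa(x,x)=1$ and RKHS $\mathcal H$. Write $\phi(x)=\kappa(x,\cdot)$ and $z_t=y_t\phi(x_t)$, and set $\operatorname{sgn}(0)=1$. The loss is $\ell(u)=(1-u)_+$. Unless stated otherwise, the adversary chooses $(x_t,y_t)$ after seeing $f_t$. The regret of a learner is

$$\mathrm{Reg}=\sup\ \mathrm E\sum_{t=1}^T\big[\ell(y_tf_t(x_t))-\ell(y_tf(x_t))\big],$$

where the supremum is over adversaries and fixed $f$ with $\|f\|\le U$. We take $T\ge2$, $B\ge8$ and $U\ge2$. For the lower bounds we assume

$$\kappa(x,x')=1-2/U^2\quad\text{for some }x,x'\in\mathcal X.\tag{1}$$

A nonconstant continuous kernel on a connected domain satisfies (1) for all large enough $U$. In this section, $\gtrsim$ hides absolute constants.

An *unbiased learner* has parameters $\eta>0$ and $\lambda\ge0$ with $q=1-\lambda\eta>0$. It starts from $f_1=0$ and keeps a classifier $\sum_i\alpha_iz_i$ with $\alpha_i\ge0$. In trial $t$ it multiplies all weights by $q$ and gives the new example the weight $a_t=-\eta\ell'(y_tf_t(x_t))\in[0,\eta]$. It then makes a bounded number of *moves*, after which at most $B$ weights are nonzero.

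A move replaces $\alpha$ by a random nonnegative vector with finitely many outcomes and conditional mean $\alpha$. Its law may depend on the whole history. The learner has *width* $r$ if any two outcomes of a move differ in at most $r$ coordinates.

The move of BOGD draws an index $I$ from a distribution $\mathbf p$ on the old support vectors, with all $p_i<1$, and sets

$$\alpha_i\leftarrow \omega_i\,\mathbf 1\{i\ne I\},\qquad \omega_i=\alpha_i/(1-p_i).\tag{2}$$

This has width 2 for every $\mathbf p$. A *sampling rule* is any way of choosing $\mathbf p$. Zhao et al. also allow clipping the weights at a level $\gamma\eta$. We study the unbiased case in which clipping is never active, as in their bound (14).

**Remark.** Theorem 3 of Zhao et al. claims that clipping gives regret $O(\sqrt T)$ for fixed $B$, against classifiers with weights in $[0,\gamma\eta]$ and with $\eta=1/\sqrt T$. That claim is incorrect. Let $\gamma=1$ and let every example be $(x,+1)$. The competitor with all weights $1/T$ has zero loss, while $f_t(x)\le B/\sqrt T$. The regret is thus at least $T-B\sqrt T$. Our baseline is therefore their bound (14).

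We call $\sum_i\alpha_i$ the *mass*, and write $m_t$ for its value at the start of trial $t$. Since $\mathrm Em_{t+1}\le q\,\mathrm Em_t+\eta$,

$$\mathrm Em_t\le M:=\min\{1/\lambda,\ \eta T\}.\tag{3}$$

Note that $\eta\le M$. The kernel enters our bounds through the restricted singular value

$$\sigma_r(n)=\sup_{x_1,\dots,x_n}\ \min\Big\{\Big\|\sum_iu_i\phi(x_i)\Big\|:\ \|u\|_2=1,\ \|u\|_0\le r\Big\}.$$

For $r,n\ge2$, define $\tau_r(n)$ in the same way with the extra constraint $\sum_iu_i=0$. Then $\sigma_r\le\tau_r\le\sqrt2$, and the two quantities are close in the following senses.

* If $\kappa\ge0$, then $\sigma_2(n)=\tau_2(n)=\delta(n)/\sqrt2$, where $\delta(n)=\sup\min_{i\ne j}\|\phi(x_i)-\phi(x_j)\|$. Indeed, $(1,-1)$ is a bottom eigenvector of every $2\times2$ Gram matrix.
* For every kernel, $\tau_{2r}(2n)\le\sqrt2\,\sigma_r(n)$. To see this, take minimizers on two halves of the points and form a unit combination of them with zero sum.
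* If the constant function $1$ lies in $\mathcal H$, then $\tau_r\le4\|1\|\sigma_r$. This is trivial if $\|1\|\sigma_r>1/2$. Otherwise a minimizer has $|\sum_i u_i|\le\|1\|\sigma_r\le1/2$, and we subtract this sum from one of its nonzero entries.

**Pivotal Sampling.** Algorithm 1 exchanges weight along a sparse direction that nearly vanishes in $\mathcal H$.

---

**Algorithm 1** Pivotal online gradient descent

**Input:** $B$, $\eta$, $\lambda$, a width $r\ge2$, and $\tau\in[\tau_r(\lfloor B/4\rfloor),\sqrt2]$.

Set $w=2M/B$. A support vector from an earlier trial is *light* if its weight lies in $(0,w]$.

**For** $t=1,\dots,T$:

1. Predict with $f_t$, multiply the weights by $q$, and insert $z_t$ with weight $a_t$.
2. **While** $B+1$ weights are nonzero:
   * Choose a zero-sum unit vector $u$, supported on at most $r$ light support vectors with a common label, such that $\|\sum_iu_iz_i\|\le\tau$.
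   * Let $\theta_\pm$ be the largest numbers for which $\alpha_i\pm\theta_\pm u_i\in[0,2w]$ on the support of $u$.
   * Move to $\alpha+\theta_+u$ with probability $\theta_-/(\theta_++\theta_-)$, and to $\alpha-\theta_-u$ otherwise.

---

**Theorem 1.** *With $\eta=U/\sqrt{10T}$ and $\lambda=\sqrt{12}\,\tau/(U\sqrt B)$, Algorithm 1 is an unbiased learner of width $r$, and*

$$\mathrm{Reg}\le4U\sqrt T+4\tau\,UT/\sqrt B.$$

*The same holds for every convex, nonincreasing, 1-Lipschitz loss.*

*Proof.* The moves are unbiased and preserve the mass, so the mass never exceeds $M$. Hence at least $B/2$ of the $B$ old support vectors are light, and at least $B/4$ of these share a label. The vector $u$ therefore exists. Each move sends a light weight to $0$ or $2w$ and changes only light weights, so the loop ends within $B$ moves.

Let $V_t$ be the expected sum of the squared Euclidean lengths of the moves in trial $t$. All weights are at most $\bar w=2w+\eta$, so $\|\alpha^t\|_2^2\le\bar wM$. Unbiasedness gives $\mathrm E\|\alpha^{t+1}\|_2^2\ge q^2\,\mathrm E\|\alpha^t\|_2^2+V_t$. Summing,

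$$\sum_tV_t\le\bar wM+2\lambda\eta T\bar wM\le3\bar w\eta T.$$

In $\mathcal H$, the moves of trial $t$ add noise of conditional mean zero and second moment at most $\tau^2V_t$. The gradient of $\frac\lambda2\|f\|^2+\ell(y_tf(x_t))$ at $f_t$ has norm at most $\lambda M+1\le2$. Expanding $\mathrm E\|f_{t+1}-f\|^2$, using convexity and summing over $t$, we obtain

$$\mathrm{Reg}\le\frac{U^2}{2\eta}+\frac{\lambda U^2T}2+2\eta T+\frac{\tau^2}{2\eta}\sum_tV_t\le\frac{U^2}{2\eta}+5\eta T+\frac{\lambda U^2T}2+\frac{6\tau^2MT}B.$$

Substituting $\eta$ and $\lambda$, and using $M\le1/\lambda$ when $\tau>0$, completes the proof. □

**Remark.** For $r=2$ the loop makes one move. It is exactly (2), with $p_i=\alpha_j/(\alpha_i+\alpha_j)$ and $p_j=1-p_i$ on a close pair $i,j$. So Algorithm 1 is then BOGD with a new sampling rule.

To find the pair, keep a set $F$ of light support vectors in which no two with the same label are within distance $\sqrt2\tau$. Compare a light vector outside $F$ with all of $F$. Either it finds a partner, which then leaves $F$, or it joins $F$ and we repeat. There are at most $2T+B$ scans in total, and none if $T\le B$. The amortized cost is thus $O(B)$ kernel evaluations per trial.

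**Arbitrary Sampling.** Our main result is that Theorem 1 cannot be improved.

**Theorem 2.** *Under (1), every unbiased learner of width $r$ has*

$$\mathrm{Reg}\gtrsim\min\Big\{T,\ U\sqrt T+\sigma_r(100B)\,\frac{UT}{\sqrt B}\Big\}.$$

*In particular, if $\kappa\ge0$, then BOGD with any sampling rule and any $\eta,\lambda$ satisfies this bound with $\delta(100B)$ in place of $\sigma_r(100B)$.*

The proof uses three lemmas. The first shows that $M$ must be large.

**Lemma 1.** *For every unbiased learner, some i.i.d. source forces regret at least $\frac T{16}\min\{1,U^2/M\}$.*

*Proof.* Take $x,x'$ from (1), and put $k=\kappa(x,x')$ and $\theta=\min\{1/2,U^2/(8M)\}$. Present $(x',-1)$ with probability $\theta$ and $(x,+1)$ otherwise. The competitor $(\phi(x)-\phi(x'))/(1-k)$ has norm $U$ and zero loss.

Write $f_t=A_t\phi(x)-A'_t\phi(x')$. As in (3), $\mathrm EA_t'\le\theta M$. Given the past, the expected loss is at least

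$$\theta\big[k(1-f_t(x))+1+f_t(x')\big]=\theta\big[1+k-(1-k^2)A'_t\big].$$

Since $1-k^2\le4/U^2$, the mean of this quantity is at least $\theta/2$. □

It now suffices to find an adversary that forces regret

$$\gtrsim T(\eta+\sigma^2M/B)\tag{4}$$

for a suitable $\sigma$. Indeed, if $M\le U^2$, Lemma 1 gives regret $T/16$. Otherwise we combine Lemma 1 with (4), using $U^2/M+\eta\ge2U/\sqrt T$ and $U^2/M+\sigma^2M/B\ge2\sigma U/\sqrt B$. In both cases,

$$\mathrm{Reg}\gtrsim\min\{T,\ U\sqrt T+\sigma UT/\sqrt B\}.\tag{5}$$

A lower bound on the variance would not prove (4), because a rule can put its variance in very rare outcomes. We use a truncated square, a Moreau envelope, instead. For a compact convex set $D=-D$, let

$$\Psi_D(v)=\max_{g\in D}\{2\langle g,v\rangle-\|g\|^2\}.$$

The maximizer $g(v)$ is the projection of $v$ onto $D$. The function $\Psi_D$ is convex, even and nonnegative, and it equals $\|v\|^2$ on $D$. It also satisfies

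$$\theta^2\Psi_D(v)\le\Psi_D(\theta v)\le\Psi_D(v)\qquad(0\le\theta\le1),\tag{6}$$

$$\Psi_{2D}(v+\xi)\ge\Psi_{2D}(v)+2\langle v,\xi\rangle+\Psi_D(\xi)\qquad(v\in D),\tag{7}$$

$$0\le\Psi_D(v+\xi)-\Psi_D(v)-2\langle g(v),\xi\rangle\le\Psi_{2D}(\xi).\tag{8}$$

For (6), test with $\theta g(v)$ and use convexity. For (7), test with $v+g'$, where $g'\in D$. For (8), write a point of $D$ as $g(v)+\zeta$, and note that $\zeta\in2D$ and $\langle\zeta,v-g(v)\rangle\le0$. Convexity and (6) also give, for i.i.d. centered $\xi,\xi'$,

$$\mathrm E\Psi_D(\xi)\le\mathrm E\Psi_D(\xi-\xi')\le4\,\mathrm E\Psi_D(\xi).\tag{9}$$

Put $s=8M$. Call a move *tame* if it starts from mass at most $7M$, and let $\sum^*$ denote the sum over tame moves in the first $\lfloor T/2\rfloor$ trials. For the analysis, draw a second, conditionally independent outcome of each move. The symbol $\Delta$ denotes the difference between the two outcomes.

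The next lemma shows that noise must be paid for, despite the corrections made by later gradient steps.

**Lemma 2.** *Let $Q$ be an orthogonal projection in $\mathcal H$. Suppose that $Qz_t\in D$ for all $t$ and that $Qf^\circ\in MD$ for a fixed $f^\circ$. Put $v=Q(f-f^\circ)$ for the current classifier $f$, and*

$$\rho(v)=\max_{g\in D}\langle g,v\rangle,\qquad S=\sum_{t=1}^T\mathrm E\rho(v_t),\qquad b_t=a_tQz_t-\lambda\eta Qf^\circ.$$

*Then*

$$\mathrm E\sum_{t\le T/2}\mathbf 1\{m_t\le7M\}\|b_t\|^2+\frac14\,\mathrm E\sum\nolimits^*\Psi_{sD}(\Delta v)\le136\,\eta S.$$

*Proof.* Let $\Psi=\Psi_{2sD}$, with maximizer $g=g(v)$. Clearly $\Psi(v)\le4s\rho(v)$. The projection satisfies $\langle g,v-g\rangle=2s\rho(v-g)$, so $\Psi(v)=\|g\|^2+4s\rho(v-g)$. It follows that $\rho(v-g)\le\rho(v)$, and hence $\rho(g)\le2\rho(v)$.

The gradient step sends $v_t$ to $qv_t+b_t$, where $b_t\in2\eta D\subseteq sD$. Whenever the mass is at most $7M$ we have $v\in sD$. Using (6), then (7) if $m_t\le7M$ and (8) otherwise, we get

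$$\Psi(qv_t+b_t)\ge q^2\Psi(v_t)-8\eta\rho(v_t)+\mathbf 1\{m_t\le7M\}\|b_t\|^2.$$

Moreover, $(1-q^2)\Psi(v_t)\le2\lambda\eta\cdot32M\rho(v_t)\le64\eta\rho(v_t)$.

By convexity, no move decreases $\Psi$ in conditional expectation. By (7) and (9), a tame move increases it by at least the conditional expectation of $\Psi_{sD}(\Delta v)/4$.

Choose $t^*$ with $\lfloor T/2\rfloor<t^*\le T$ and $\mathrm E\rho(v_{t^*})\le2S/T$. Summing over the trials before $t^*$ bounds the left side of the lemma by $\mathrm E\Psi(v_{t^*})+72\eta S$. Finally, $\mathrm E\Psi(v_{t^*})\le64MS/T\le64\eta S$. □

Since $\Pr(m_t\le7M)\ge6/7$, the first sum alone shows that

$$\mathrm E[\|b_t\|^2\mid\text{past}]\gtrsim\eta^2\ \text{ for all }t\quad\Longrightarrow\quad S\gtrsim\eta T.\tag{10}$$

We next show that the budget forces noise. When example $t$ is presented, attach to it a vector $\Lambda_t\in\mathbb R^n$ with at most one nonzero entry and $\|\Lambda_t\|\le1$. Let $h=\sum_t\alpha_t\Lambda_t$. Split the trials into consecutive *windows* of length $W=\lfloor M/(2\eta)\rfloor$. The *inflow* of a window ending at $t_1$ is

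$$G=\sum_{t\text{ in the window}}q^{t_1-t}a_t\Lambda_t.$$

All its discount factors lie in $[1/2,1]$, because $\lambda\eta W\le1/2$. Let $J$ be the function $\Psi$ of the Euclidean ball of radius $s/\sqrt n$ in $\mathbb R^n$.

**Lemma 3.** *Let $W\ge1$ and $0<\beta\le1$. Suppose that in each complete window, with probability at least $1/2$, at least $3B$ entries of $G$ satisfy $|G_i|\ge\beta\eta W/n$. Then*

$$\mathrm E\sum\nolimits^*J(\Delta h)\ge\frac{\beta^2B}{64n^2}\,\eta MT.$$

*Proof.* Fix a window. The mass, plus $\eta$ times the number of insertions still to come in the window, is a nonnegative supermartingale with initial mean at most $3M/2$. By the maximal inequality, some move of the window fails to be tame with probability at most $3/14$. So with probability at least $1/4$, all moves are tame and $G$ has the stated property.

Start a vector $N$ at zero. Multiply it by $q$ whenever the weights are shrunk, and add to it the increment of $h$ at each tame move. On the event above,

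$$N_{\rm end}=h_{\rm end}-q^Wh_{\rm start}-G.$$

Both $h_{\rm start}$ and $h_{\rm end}$ have at most $B$ nonzero entries. Thus $\|N_{\rm end}\|\ge\sqrt B\beta\eta W/n$.

Let $J_0$ be the function $\Psi$ of the ball of radius $s/(2\sqrt n)$. This radius exceeds $\sqrt B\beta\eta W/n$, so $\mathrm EJ_0(N_{\rm end})\ge B\beta^2\eta^2W^2/(4n^2)$. By (6), (8) and (9), $\mathrm EJ_0(N_{\rm end})$ is at most the expected sum of $J(\Delta h)$ over the tame moves of the window.

The first $\lfloor T/2\rfloor$ trials contain at least $T/(4W)$ complete windows, and $\eta W\ge M/4$. Summing over these windows proves the lemma. □

The two lemmas are connected by a comparison, valid for any vectors $v$ and $h$:

$$\|v\|\ge\sigma\|h\|\ \text{ and }\ \frac{\sigma v}{\sqrt n}\in\|v\|D\quad\Longrightarrow\quad\Psi_{sD}(v)\ge\sigma^2J(h).\tag{11}$$

The case $v=0$ is trivial. Otherwise, test with $g=\sigma\theta v/\|v\|$ for $0\le\theta\le s/\sqrt n$. This gives at least $\sigma^2(2\theta\|h\|-\theta^2)$, whose maximum over $\theta$ is $\sigma^2J(h)$.

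*Proof of Theorem 2.* Let $n=100B$ and $\sigma=\sigma_r(n)/2$. Fix points $o_1,\dots,o_n$ such that $\|\sum_iu_i\phi(o_i)\|\ge\sigma\|u\|_2$ for every $r$-sparse $u$.

*Labels.* By Sauer's lemma, a linear space of functions of dimension at most $B$ produces at most $(en/B)^B$ sign patterns on $n$ points. Combinations of at most $B$ of the $\phi(o_i)$ therefore produce at most $(100e)^{2B}<e^{12B}$ patterns. By Hoeffding's inequality, a uniformly random labeling differs from a given pattern in fewer than $n/4$ places with probability at most $e^{-n/8}=e^{-12.5B}$. So there are labels $\bar y_i$ such that every such combination has $\bar y_if(o_i)\le0$ for at least $25B$ indices.

*Adversary.* In each trial, toss an independent coin.

* With probability $1/12$, *probe*: present an $o_i$ that maximizes $|f_t(o_i)|$, with label $-\operatorname{sgn}f_t(o_i)$.
* Otherwise, *fill*: among the indices with $\bar y_if_t(o_i)\le0$, take one filled least often in the current window (any one if $W=0$), and present $(o_i,\bar y_i)$.

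In every trial the loss is $1+|f_t(x_t)|$ and $a_t=\eta$. Apply Lemma 2 with $Q$ the identity, $f^\circ=0$ and $D=\operatorname{conv}\{\pm\phi(o_i)\}$. Then $\rho(f)=\max_i|f(o_i)|$, so the regret against the zero classifier is at least $S/12$. By (10), $S\gtrsim\eta T$. If $W<25B$, then $M/B<50\eta$ and (4) follows. Assume from now on that $W\ge25B$.

*Inflow.* Let $\Lambda_t=y_te_i$ when index $i$ is presented, so that $f=\sum_ih_i\phi(o_i)$. Let $k_i$ and $k_i'$ count the fills and probes of $i$ in a window, and put $d_i=k_i/2-k'_i$. Then $\bar y_iG_i\ge\eta d_i$.

Each fill takes the least used of at least $25B$ indices, so $k_i\le W/(25B)+1$ and $d_i\le W/(25B)$. With probability at least $1/2$ there are at most $W/6$ probes, and then $\sum_id_i\ge W/4$. In that case at least $3B$ indices have $d_i\ge W/(10n)$, since otherwise $\sum_id_i\le3W/25+W/10<W/4$. Thus Lemma 3 applies with $\beta=1/10$.

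*Conclusion.* Since the learner has width $r$, the vector $\Delta h$ is $r$-sparse, and so $\|\Delta v\|\ge\sigma\|\Delta h\|$. Also $\Delta v\in\|\Delta h\|_1D\subseteq\sqrt n\|\Delta h\|D$. Hence (11) applies to every move. Lemmas 2 and 3 give $S\gtrsim\sigma^2MT/B$. This proves (4), and therefore (5). □

**Weight-Based Sampling.** Call a sampling rule *weight-based* if $\mathbf p$ is a function of $t$ and of the weights and arrival times of the support vectors. Uniform sampling is such a rule. Since $\kappa(x,x)=1$, so is the rule of BOGD++, under any weight-based repair of the negative probabilities its formula can produce.

**Theorem 3.** *Under (1), BOGD with any weight-based rule satisfies (5) with $\sigma=\sqrt{1-|\kappa(o,o')|}$, for any two points $o,o'\in\mathcal X$.*

*Proof.* Draw $x_t$ independently and uniformly from $\{o,o'\}$, and let $y_t=-\operatorname{sgn}f_t(x_t)$. Then $a_t=\eta$ in every trial. Consequently the weights and all sampled indices are jointly independent of the sequence $(x_t)$.

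Use Lemma 2 with $Q$ the identity, $f^\circ=0$ and $D=\operatorname{conv}\{\pm\phi(o),\pm\phi(o')\}$. The regret is at least $S/2$, and $S\gtrsim\eta T$ by (10). Let $n=3B$. If $W<n$, then (4) follows as before. Otherwise put $\Lambda_t=e_{1+(t\bmod n)}$. Every entry of $G$ is at least $\eta W/(4n)$, so Lemma 3 applies with $\beta=1/4$.

Consider a move whose two outcomes remove distinct examples $I$ and $I'$; if $I=I'$, then $\Delta h=0$. Put $\omega^2=\omega_I^2+\omega_{I'}^2$. Then $\|\Delta h\|\le\omega$ and $\Delta v\in\sqrt2\,\omega D$.

Condition on all weights and sampled indices, which determine $\Delta h$ and whether the move is tame. With conditional probability $1/2$ we have $x_I\ne x_{I'}$. In that case $\|\Delta v\|\ge\sigma\omega$ whatever the labels are, and (11) applies. Hence

$$\mathrm E\sum\nolimits^*\Psi_{sD}(\Delta v)\ge\frac{\sigma^2}2\,\mathrm E\sum\nolimits^*J(\Delta h),$$

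and Lemmas 2 and 3 give (4). □

Here $\sigma$ does not decay with $B$. Skewed weights alone therefore cannot improve the worst-case rate $T/\sqrt B$, even for a kernel of rank two.

## 3. Results for Standard Kernels

We now evaluate the bounds. In this section, $U$ is fixed and satisfies (1), and constants may depend on $\kappa$, $d$, $r$ and $U$. Table 1 lists the quantity $\epsilon_B$ for which the best regret in each class is $\Theta(\sqrt T+T\epsilon_B)$, for large enough $B$. The weight-based column follows from Theorem 3 and the bound (14) of Zhao et al.

*Table 1. Optimal cost of the budget per trial.*

| Kernel and domain | Weight-based rules | All sampling rules | Wider moves |
|---|---|---|---|
| $(1+x\cdot x')/2$ on $\mathbb S^d$ | $B^{-1/2}$ | $B^{-1/2-1/d}$ | $0$ at width $d+3$ |
| Gaussian on $\mathbb S^d$ | $B^{-1/2}$ | $B^{-1/2-1/d}$ | $B^{-(r-1/2)}$ at width $r$, for $d=1$ |
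| Laplace on $[0,1]^d$ | $B^{-1/2}$ | $B^{-1/2-1/(2d)}$ | no improvement |

### 3.1. Smooth Kernels and I.I.D. Data

For smooth kernels on the sphere, the lower bound does not need an adaptive adversary.

**Theorem 4.** *Let $\kappa$ be the Gaussian kernel or $(1+x\cdot x')/2$ on the unit sphere $\mathbb S^d$, and let $U\ge\|1\|$. For BOGD with any sampling rule and any $\eta,\lambda$, some i.i.d. source forces regret $\gtrsim\sqrt T+TB^{-1/2-1/d}$. Algorithm 1 with $r=2$ attains this rate against every adversary.*

*Proof.* The map $\phi$ is Lipschitz, so $\delta(n)\lesssim n^{-1/d}$ and Theorem 1 gives the upper bound. For the lower bound, Lemma 1 lets us assume $M\ge U^2$. It remains to prove (4) with $\sigma\asymp B^{-1/d}$ for an i.i.d. source.

Let $x_t$ be uniform on the sphere, and independently let $y_t=+1$ with probability $2/3$. The expected loss of a prediction $u$ exceeds that of the prediction $1$ by at least $|u-1|/3$.

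Take $f^\circ=1$. Let $Q$ project onto the affine functions, and let $D$ be their unit ball in $\mathcal H$. Constants and linear functions are eigenspaces of the kernel operator with positive eigenvalues. Thus $Q$ is also the $L^2$ projection, and $\|Qf\|\lesssim\mathrm E_x|f(x)|$ for all $f\in\mathcal H$. In orthonormal coordinates, $Q\phi(x)=(c_0,c_1x)$ with $c_0,c_1>0$. Lemma 2 applies, and the regret against $f^\circ$ is $\gtrsim S$.

Given the past and $x_t$, the label $-\operatorname{sgn}f_t(x_t)$ has probability at least $1/3$ and yields $a_t=\eta$. So, given the past, some sign $e$ has $\Pr(e\,a_ty_t=\eta)\ge1/6$, while $\Pr(e\,a_ty_t\le0)\ge1/3$. The conditional variance of $a_ty_t$ is then at least $\eta^2/18$. Applying this to the first coordinate of $b_t$, we get $S\gtrsim\eta T$ from (10).

Choose $n=4B$ points $o_i$ at mutual distance at least $2\varepsilon$, where $\varepsilon\asymp B^{-1/d}$. Define $\Lambda_t=\Lambda(x_t)$ by $\Lambda(x)_i=(1-\|x-o_i\|/\varepsilon)_+$. This map has at most one nonzero entry and is $\sqrt2/\varepsilon$-Lipschitz.

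For each $i$, every trial has conditional probability at least some $\nu\asymp1/n$ of satisfying both $a_t=\eta$ and $\|x_t-o_i\|\le\varepsilon/2$. Such a trial adds at least $\eta/4$ to $G_i$. If $W\nu<32$, then $M/B\lesssim\eta$ and (4) already holds. Otherwise, binomial domination and Chebyshev's inequality give $G_i\ge\eta W\nu/8$ with probability at least $7/8$. By Markov's inequality, with probability at least $1/2$ this fails for at most $B$ indices. Lemma 3 therefore applies with $\beta=n\nu/8\asymp1$.

For a move of the form (2),

$$\Delta v=\omega yQ\phi(x)-\omega'y'Q\phi(x'),\qquad\Delta h=\omega\Lambda(x)-\omega'\Lambda(x').$$

If $y\ne y'$, the first coordinate gives $\|\Delta v\|\gtrsim\omega+\omega'$. If $y=y'$, then $\|\Delta v\|\gtrsim|\omega-\omega'|+\|\omega x-\omega'x'\|$. In both cases,

$$\|\Delta v\|\gtrsim|\omega-\omega'|+\omega\|x-x'\|\gtrsim\varepsilon\|\Delta h\|.$$

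Thus (11) holds for some $\sigma\asymp\varepsilon$ with $\sigma\le1$. Lemmas 2 and 3 give (4). □

**Remark.** For these kernels, BOGD can reach regret $O(\sqrt T)$ exactly when $B=\Omega(T^{d/(d+2)})$. Yet $(1+x\cdot x')/2$ has rank $d+2$, so projection reproduces unbudgeted gradient descent with $d+2$ support vectors. Since $1\in\mathcal H$, this kernel also has $\tau_{d+3}(n)=0$ for $n\ge d+3$.

### 3.2. The Effect of Width

On the circle, each additional unit of width gains exactly a factor of $B$. The singular value estimate below is of a kind familiar from super-resolution (Donoho, 1992; Demanet & Nguyen, 2015).

**Theorem 5.** *For the Gaussian kernel on $\mathbb S^1$, fixed $r\ge2$ and $B\ge4r$, the best regret of an unbiased learner of width $r$ is $\Theta(\sqrt T+T/B^{r-1/2})$.*

*Proof.* By Theorems 1 and 2, it suffices to show that $\sigma_r(n)\asymp\tau_r(n)\asymp n^{1-r}$ for $n\ge r$.

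Among any $n$ points, some $r$ have angles $\theta_j$ in an interval of length $2\pi r/n$. Choose a unit vector $u$ on these points with $\sum_ju_j\theta_j^k=0$ for $0\le k\le r-2$. It has zero sum, and Taylor expansion of the smooth map $\phi$ gives $\tau_r(n)\lesssim n^{1-r}$.

Conversely, take the $n$-th roots of unity $\zeta_j$ and an $r$-sparse unit vector $u$. All Fourier coefficients of the kernel are positive, so

$$\Big\|\sum_ju_j\phi(\zeta_j)\Big\|\gtrsim\max_{0\le k<r}\Big|\sum_ju_j\zeta_j^k\Big|.$$

Pick $i$ with $|u_i|\ge r^{-1/2}$. Let $P$ be the Lagrange polynomial that equals $1$ at $\zeta_i$ and vanishes on the rest of the support. The roots of unity are at least $4/n$ apart, so the coefficients of $P$ have absolute sum at most $(n/2)^{r-1}$. Since $u_i=\sum_ju_jP(\zeta_j)$ and $\deg P<r$, the maximum above is $\gtrsim n^{1-r}$. □

### 3.3. The Laplace Kernel

For this rough kernel, the new sampling rule has the best dependence on the budget among all strategies, biased or not. The converse is a classical sign-counting argument (Warren, 1968).

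**Theorem 6.** *Let $\kappa(x,x')=e^{-\|x-x'\|}$ on $[0,1]^d$. Algorithm 1 with $r=2$ has regret $O(\sqrt T+TB^{-1/2-1/(2d)})$. Every learner whose classifier is a combination of at most $B$ past examples has regret $\gtrsim TB^{-1/2-1/(2d)}$.*

*Proof.* We have $\|\phi(x)-\phi(x')\|^2\le2\|x-x'\|$. Hence $\delta(n)\lesssim n^{-1/(2d)}$, and Theorem 1 gives the upper bound.

Take $n=100B$ points $o_i$ of a grid with spacing $\varepsilon\asymp n^{-1/d}$, and let $K$ be their Gram matrix. We use the identity

$$e^{-\|x\|}=\frac1{2\sqrt\pi}\int_0^\infty e^{-u\|x\|^2}u^{-3/2}e^{-1/(4u)}\,du.$$

For $u\ge C_d/\varepsilon^2$, with $C_d$ large enough, the Gaussian Gram matrix is at least $I/2$ by diagonal dominance. This range carries mixture weight $\gtrsim\varepsilon$, so $\lambda_{\min}(K)\gtrsim\varepsilon$.

Choose labels $\bar y_i$ as in the proof of Theorem 2. The minimum-norm interpolant of the values $\mu\bar y_i$ has squared norm $\lesssim\mu^2n/\varepsilon$. It is therefore a valid competitor for some $\mu\asymp\sqrt{\varepsilon/n}$ with $\mu\le1$. In each trial, present an $(o_i,\bar y_i)$ with $\bar y_if_t(o_i)\le0$. The learner loses at least $1$ and the competitor loses $1-\mu$. □

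## 4. Conclusions

We determined how far the choice of sampling distribution can improve bounded online gradient descent. Rules based on the weights leave the rate $T/\sqrt B$ unchanged. Rules that use the geometry gain exactly the separation of $\Theta(B)$ points in feature space, and a pivotal rule achieves this gain at linear cost. Within unbiased schemes, further gains require randomizing more weights at once, and are governed by restricted singular values.

Apart from Theorem 6, our lower bounds concern unbiased updates with constant $\eta$ and $\lambda$, and they do not cover active clipping. The bounds for general kernels also use an adaptive adversary. It remains open to characterize biased removal, and to find the optimal rate on i.i.d. data for an arbitrary kernel.
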